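\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\eu}{\mathrm{e}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\y}{\boldsymbol{y}}
\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\br}{\boldsymbol{r}}
\newcommand{\m}{\boldsymbol{m}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\I}{\boldsymbol{\mathsf{I}}}
\newcommand{\HH}{\boldsymbol{\mathsf{H}}}
\newcommand{\D}{\boldsymbol{\mathsf{D}}}
\newcommand{\K}{\boldsymbol{\mathsf{K}}}
\newcommand{\R}{\boldsymbol{\mathsf{R}}}
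\newcommand{\PP}{\boldsymbol{\mathsf{P}}}
\newcommand{\Sig}{\boldsymbol{\Sigma}}
\newcommand{\Gm}{\boldsymbol{\Gamma}}
\newcommand{\diag}{\mathsf{diag}}
\newcommand{\Poi}{\mathcal{P}}
\newcommand{\W}{\mathsf{W}}
\newcommand{\edim}{\mathsf{dim}}

\title{The Vector Poisson Channel in High Dimensions:\\ When Linear Estimation Is Nearly Optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work asks when linear estimation is nearly optimal in a vector Poisson channel of large dimension $n$. The first result is an explicit lower bound on the excess mean squared error of the best linear estimator. It holds in every dimension, for every prior with positive means and finite third moments.

The main result is an inverse theorem for priors whose coordinates have means bounded below and third moments bounded above. If a linear estimator, with an arbitrary matrix, has excess error $o(n)$, then the output agrees up to $o(n)$ counts with the output of a gamma factor model. In such a model, blocks of proportional intensities are independent and gamma distributed given $o(n)$ effective linear factors. Conversely, such an agreement makes the excess error $o(n)$ at every shorter exposure. Both directions have polynomial rates that do not depend on $n$. Under the same moment bounds, linear estimation is therefore asymptotically optimal at all exposures if and only if the prior is within Wasserstein distance $o(n)$ of such a model. In contrast to fixed dimension, one exposure does not suffice: optimality holds up to a threshold, and every positive threshold occurs. Finally, the stationary fields with finite third moment for which the Wiener filter is exactly optimal are identified.
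\end{abstract}

\section{Introduction}

Let $\U\in\mathbb{R}^n_+$ be a random vector of intensities, and let $\Y$ be the corresponding vector of Poisson counts. Under squared error the best estimator of $\U$ is $\E[\U|\Y]$. When $n$ is the number of pixels in an image, this estimator is usually out of reach, and a linear estimator $\HH\Y+\bc$ is a common substitute. This work describes the priors for which the substitution costs little per coordinate.

The priors for which it costs nothing are known. Dytso, Fau\ss{} and Poor \cite{DFP} proved that a prior with a nonsingular covariance matrix has a linear conditional mean if and only if it is a product of gamma distributions, in which case $\HH$ is diagonal. They also asked what can be said about the prior when the conditional mean is only close to linear. The stability statement in \cite{DFP} concerns characteristic functions and takes $\HH$ to be diagonal from the start. It is not used here.

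For large $n$, the exact characterization does not settle the matter. Suppose that the gamma shapes depend linearly on a few latent variables. These variables can be recovered by averaging many counts, so linear estimation is nearly optimal although the coordinates of $\U$ are strongly dependent. Moreover, a matrix with off-diagonal entries of order $n^{-1/2}$ is almost diagonal on every fixed set of coordinates, and yet it may act very differently from any diagonal matrix. A compactness argument in fixed dimension cannot decide whether such a matrix can be nearly optimal.

We show that, when the means are bounded below and the third moments above, latent linear factors and proportional coordinates account for all the dependence that can be seen at the output. The starting point is a dimension-free inequality (Theorem~\ref{thm:gap}). It says that the best linear estimator pays a definite price whenever it mixes two coordinates that are not proportional. From it we derive an inverse theorem (Theorem~\ref{thm:inverse}), and we then prove a converse (Theorem~\ref{thm:converse}). No independence, mixing or smoothness is assumed of the prior.

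Exact linearity has a long history. The scalar Poisson case is due to Johnson \cite{Johnson}, and exponential families with a scalar slope are treated in \cite{DY} and \cite{Chou}. Brown and Farrell \cite{BF} determined the admissible linear estimators of a Poisson mean vector by studying limits of Bayes estimators. The rigidity of $\HH$ in the exact problem goes back to their work and to \cite{DFP}. Approximate linearity in scalar Poisson noise is considered in \cite{DP}. For additive noise and for other losses, see \cite{AVR,BDLP,BDP,BD}. To the best of our knowledge, near-optimality in Poisson noise has not been characterized uniformly in the dimension.

The proofs borrow three ideas. Decompositions of high-dimensional measures into mixtures of nearly product measures were developed in \cite{Eldan18,Austin}, and a Frobenius norm condition for mean-field behavior appears in \cite{BM}. We obtain our decomposition by conditioning on a linear statistic in Gaussian noise, as in \cite{Eldan20,EM}. We compare distributions through birth and death processes, which is the generator form of Stein's method \cite{Barbour,BP,RR,BN}. Our threshold example rests on channel resolvability \cite{HV}, and it parallels the known behavior of good codes in Gaussian noise \cite{PSS}.

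Section~\ref{sec:model} describes the model, and Section~\ref{sec:main} states the main results. Sections~\ref{sec:gap}, \ref{sec:inverse} and \ref{sec:converse} contain the proofs of the three theorems. Section~\ref{sec:remarks} treats the exposure threshold and stationary fields, and makes a comparison with Gaussian noise.

\paragraph*{Notation}
Vectors are set in bold, and $\one_i$ is the $i$-th unit vector. The Euclidean, $\ell^1$ and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_F$. For a scalar random variable, $\|X\|_{L^p}=(\E|X|^p)^{1/p}$. If $\boldsymbol{x}\in\mathbb{R}^n$ and $B\subseteq[1:n]$, then $x_B=\sum_{i\in B}x_i$. The Wasserstein distance $\W(\X,\X')$ is the infimum of $\E\|\X-\X'\|_1$ over all couplings, and the same symbol is used for distributions. For $s,a\ge0$, $\mathsf{G}(s,a)$ is the gamma distribution with mean $s$ and variance $as$, that is, with shape $s/a$ and scale $a$. It is the point mass at $s$ when $as=0$. Linear estimators may include a constant term.

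\section{Poisson Noise Model}
\label{sec:model}

We write $\Y=\Poi(\U)$ if, given $\U$, the $Y_i$ are independent Poisson variables with means $U_i$. An intensity matrix and a dark current can be absorbed into $\U$. Assume that $m_i=\E[U_i]>0$ and $\E[U_i^3]<\infty$, and let $\K$ be the covariance matrix of $\U$. The conditional mean and the best linear estimator are
\begin{align}
\boldsymbol{f}=\E[\U|\Y],\qquad \boldsymbol{\ell}=\m+\HH_\star(\Y-\m),\qquad \HH_\star=\K(\K+\diag(\m))^{-1}.
\end{align}
The covariance matrix $\Sig$ of the error $\U-\boldsymbol{\ell}$ satisfies
\begin{align}
\Sig=\HH_\star\,\diag(\m),\qquad \boldsymbol{0}\preceq\Sig\preceq\diag(\m). \label{eq:Sigma}
\end{align}
The upper bound holds because $\diag(\m)$ is the error covariance of the estimator $\Y$. Put $\boldsymbol{e}=\boldsymbol{f}-\boldsymbol{\ell}$. The quantity of interest is the \emph{gap}
\begin{align}
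\Delta(\U)=\E\|\boldsymbol{e}\|^2=\E\|\U-\boldsymbol{\ell}\|^2-\E\|\U-\boldsymbol{f}\|^2 .
\end{align}
Since $\boldsymbol{e}$ is orthogonal to all linear estimators, every $\HH$ and $\bc$ satisfy
\begin{align}
\E\|\boldsymbol{f}-\HH\Y-\bc\|^2=\Delta(\U)+\E\|\boldsymbol{\ell}-\HH\Y-\bc\|^2\ge\Delta(\U)+\sum_{i,j}m_j[\HH-\HH_\star]_{ij}^2 . \label{eq:pyth}
\end{align}
At \emph{exposure} $t>0$ one observes $\Poi(t\U)$, and the gap for estimating $\U$ is $\Delta_t(\U)=\Delta(t\U)/t^2$.

For $M\ge1$, let $\mathcal{C}_M$ be the class of non-negative random vectors, of any dimension, such that
\begin{align}
\E[U_i]\ge1/M\quad\text{and}\quad\E[U_i^3]\le M\qquad\text{for all } i.
\end{align}
Only the one-dimensional marginals are constrained. Note that $m_i\le M$ in this class.

\section{Main Results}
\label{sec:main}

We address three questions.
\begin{enumerate}
\item How large a gap does correlation between the coordinates force?
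\item If the gap per coordinate is small, what do the prior and the matrix $\HH$ look like?
\item Is the resulting description also sufficient for a small gap?
\end{enumerate}

\subsection{A Dimension-Free Lower Bound on the Gap}

Let $V_i=U_i/m_i$, and define
\begin{align}
d_{ij}=\|V_i-V_j\|_{L^2},\qquad q_{ij}=\E\Big[U_i(V_i-V_j)^2+2V_i^2+\frac{m_i}{m_j}V_iV_j\Big].
\end{align}
Thus $d_{ij}=0$ exactly when $U_i$ and $U_j$ are proportional.

\begin{theorem}\label{thm:gap}
For every $n$ and every $\U\in\mathbb{R}^n_+$ with positive means and finite third moments,
\begin{align}
\Delta(\U)\ \ge\ \frac{\Big(\sum_{i\ne j}\Sigma_{ij}^2\,d_{ij}^2\Big)^2}{4\sum_{i\ne j}\Sigma_{ij}^2\,q_{ij}}, \label{eq:gap}
\end{align}
where the sums run over ordered pairs and $0/0=0$.
\end{theorem}

On $\mathcal{C}_M$ the $q_{ij}$ are bounded in terms of $M$. Combining \eqref{eq:gap} with \eqref{eq:Sigma} and \eqref{eq:pyth} therefore gives the following.

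\begin{corollary}\label{cor:offdiag}
Let $\U\in\mathcal{C}_M$, and suppose that $d_{ij}\ge1/M$ for all $i\ne j$. Then, for every $\HH$ and $\bc$,
\begin{align}
\sum_{i\ne j}H_{ij}^2\le C\,\E\|\E[\U|\Y]-\HH\Y-\bc\|^2 ,
\end{align}
where $C$ depends only on $M$.
\end{corollary}

The order of this bound is optimal. Take independent pairs with density $\eu^{-u-v}(1+r\psi(u)\psi(v))$, where $\psi(u)=1-2\eu^{-u}$ and $0<r\le1/2$. Within a pair the covariance is $r/4$, so the off-diagonal entry of $\HH_\star$ is at least $r/16$. Since $|\psi|\le1$, Bayes' rule gives $|f_i-(Y_i+1)/2|\le2r(Y_i+1)$. Hence both sides are of order $nr^2$ for the best linear estimator.

\subsection{Necessary and Sufficient Conditions for Near-Linearity}

The \emph{effective dimension} of a square integrable random vector $\X$ is
\begin{align}
\edim(\X)=\min_{\PP}\Big\{\mathsf{Rank}(\PP)+\E\|(\I-\PP)(\X-\E\X)\|^2\Big\},
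\end{align}
where $\PP$ ranges over orthogonal projections. It equals $\sum_k\min(\lambda_k,1)$, where the $\lambda_k$ are the eigenvalues of the covariance matrix of $\X$. In particular, $\edim(\X)\le r$ if $\X$ is a linear function of $r$ scalar random variables.

\begin{definition}\label{def:model}
Fix a partition of $[1:n]$ into blocks $B$, weights $w_i\ge0$ that sum to one on each block, and scales $a_B\ge0$. Let $\bS=(S_B)_B$ be any non-negative square integrable random vector. Given $\bS$, let $G_B\sim\mathsf{G}(S_B,a_B)$ be independent, and put
\begin{align}
U^*_i=w_iG_B,\qquad i\in B.
\end{align}
Then $\U^*$ is called a \emph{gamma factor model}. Its \emph{number of factors} is $\edim(\X)$, where $\X=\E[\U^*|\bS]$ has entries $X_i=w_iS_B$. Its \emph{slope matrix} $\D$ is block diagonal, with $D_{ij}=w_ia_B/(1+a_B)$ for $i,j\in B$.
\end{definition}

Product gamma distributions are the models with singleton blocks and no factors. At the other extreme, every square integrable prior is a model with at most $n$ factors: take singleton blocks, zero scales and $\bS=\U$. The content of the next theorem is that far fewer factors suffice. No non-degeneracy is assumed.

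\begin{theorem}\label{thm:inverse}
Let $\U\in\mathcal{C}_M$, $\Y=\Poi(\U)$ and $0<\epsilon\le1$. Suppose that, for some matrix $\HH$ and vector $\bc$,
\begin{align}
\E\|\E[\U|\Y]-\HH\Y-\bc\|^2\le\epsilon n .
\end{align}
Then there is a gamma factor model $\U^*$, with at most $C\epsilon^{1/44}n$ factors and with slope matrix $\D$, such that
\begin{align}
\W(\Poi(\U),\Poi(\U^*))\le C\epsilon^{1/88}n,\qquad \|\HH-\D\|_F^2\le C\epsilon^{1/22}n .
\end{align}
Here $C$ depends only on $M$. Moreover, with $\kappa=\max_i\E[V_i^3]$,
\begin{align}
\E[U_i^*]=m_i,\qquad \E[(U_i^*)^3]\le8\kappa^2m_i^3 . \label{eq:moments}
\end{align}
\end{theorem}

\begin{theorem}\label{thm:converse}
Let $\U,\U^*\in\mathcal{C}_M$ and $0<\rho\le1$. Suppose that $\U^*$ is a gamma factor model with at most $\rho n$ factors, and that $\W(\Poi(\U),\Poi(\U^*))\le\rho n$. Then, for every $0<t<1$,
\begin{align}
\Delta_t(\U)\le C\rho^{1/8}n,
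\end{align}
where $C$ depends only on $M$ and $t$.
\end{theorem}

The exponents in these two theorems have not been optimized. Section~\ref{sec:threshold} shows that their form cannot be improved in two other respects: the outputs in Theorem~\ref{thm:inverse} cannot be replaced by the inputs, and Theorem~\ref{thm:converse} fails at $t=1$.

Now consider a sequence $\U_n\in\mathbb{R}^n_+$. Linear estimation is \emph{asymptotically optimal at exposure $t$} if $\Delta_t(\U_n)=o(n)$. A \emph{few-factor sequence} is a sequence of gamma factor models $\U_n^*\in\mathbb{R}^n_+$ that have $o(n)$ factors and belong to $\mathcal{C}_{M'}$ for some fixed $M'$.

\begin{corollary}\label{cor:iff}
Let $\U_n\in\mathcal{C}_M$ for all $n$, and let $\tau>0$.
\begin{enumerate}
\item If linear estimation is asymptotically optimal at $\tau$, then it is asymptotically optimal at every $t<\tau$.
\item It is asymptotically optimal at every $t<\tau$ if and only if $\W(\Poi(\tau\U_n),\Poi(\tau\U_n^*))=o(n)$ for some few-factor sequence.
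\item It is asymptotically optimal at every $t>0$ if and only if $\W(\U_n,\U_n^*)=o(n)$ for some few-factor sequence.
\end{enumerate}
\end{corollary}

\begin{IEEEproof}
Scaling by a fixed positive constant preserves gamma factor models and changes the number of factors by a bounded factor. Suppose that optimality holds at $t$. Theorem~\ref{thm:inverse}, applied to $t\U_n$, gives a few-factor sequence with
\begin{align}
\W(\Poi(t\U_n),\Poi(t\U_n^*))=o(n). \label{eq:att}
\end{align}
Since \eqref{eq:moments} is invariant under scaling, one can take $M'=8M^9$ for every $t$.

Theorem~\ref{thm:converse}, applied to $\tau\U_n$, now gives 1) and the sufficiency in 2). It also gives the sufficiency in 3), because $\W(\Poi(\tau\U),\Poi(\tau\U^*))\le\tau\W(\U,\U^*)$ for all $\tau$.

For the necessity in 2), adding the counts that arrive between $t$ and $\tau$ increases \eqref{eq:att} by at most $2M(\tau-t)n$. For the necessity in 3), the bound $\E\|\Poi(t\U)/t-\U\|_1\le n\sqrt{M/t}$ and \eqref{eq:att} give $\W(\U_n,\U_n^*)\le o(n)+2n\sqrt{M/t}$. It remains to let $t=t_n$ tend sufficiently slowly to $\tau$, respectively to infinity.
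\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:gap}}
\label{sec:gap}

We construct a random vector that is orthogonal to the error of the conditional mean, but not to the error of the linear estimator. Let $N_i=Y_i-U_i$, and define
\begin{align}
A_{ij}=\Sigma_{ij}\Big(\frac{Y_i}{m_i}-\frac{Y_j}{m_j}\Big),\qquad T_j=\sum_{i\ne j}\Big(N_iA_{ij}-\Sigma_{ij}\frac{Y_i}{m_i}\Big).
\end{align}
The array $A_{ij}$ is antisymmetric and is a function of $\Y$. Also, $T_j+\sum_i(U_i-f_i)A_{ij}$ is a function of $\Y$. By the orthogonality principle and antisymmetry,
\begin{align}
\sum_j\E[(U_j-f_j)T_j]=-\sum_{i,j}\E[(U_j-f_j)(U_i-f_i)A_{ij}]=0. \label{eq:orth}
\end{align}
All terms are integrable, being sums of products of at most three variables in $L^3$.

Next, substituting $Y_i=U_i+N_i$ gives
\begin{align}
T_j=\sum_{i\ne j}\Sigma_{ij}\Big((V_i-V_j)N_i+\frac{N_i^2-Y_i}{m_i}-\frac{N_iN_j}{m_j}\Big).
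\end{align}
Given $\U$, the variables $N_i$, $N_i^2-Y_i$ and $N_iN_k$ ($i<k$) are centered and mutually orthogonal. Their variances are $U_i$, $2U_i^2$ and $U_iU_k$. This follows from independence and from the second, third and fourth central Poisson moments, which are $U_i$, $U_i$ and $3U_i^2+U_i$. Consequently,
\begin{align}
\sum_j\E[T_j^2]=\sum_{i\ne j}\Sigma_{ij}^2q_{ij}. \label{eq:Tnorm}
\end{align}
By \eqref{eq:Sigma},
\begin{align}
\ell_j=\E[\ell_j|\U]+\sum_i\frac{\Sigma_{ij}}{m_i}N_i . \label{eq:ellN}
\end{align}
The same orthogonality relations, followed by symmetrization in $i$ and $j$, yield
\begin{align}
\sum_j\E[(U_j-\ell_j)T_j]=-\sum_{i\ne j}\Sigma_{ij}^2\,\E[V_i(V_i-V_j)]=-\frac12\sum_{i\ne j}\Sigma_{ij}^2d_{ij}^2 . \label{eq:corr}
\end{align}
By \eqref{eq:orth}, the left side of \eqref{eq:corr} equals $\sum_j\E[e_jT_j]$. The Cauchy--Schwarz inequality and \eqref{eq:Tnorm} give \eqref{eq:gap}. \hfill$\blacksquare$

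\section{Proof of Theorem~\ref{thm:inverse}}
\label{sec:inverse}

In this section $C$ denotes constants that depend only on $M$. Set
\begin{align}
\eta=\epsilon^{1/44},\qquad b=4M/\eta^2,\qquad\delta=\eta^7,\qquad\sigma=\sqrt\eta .
\end{align}
By \eqref{eq:pyth},
\begin{align}
\E\|\boldsymbol{e}\|^2\le\epsilon n,\qquad\|\HH-\HH_\star\|_F^2\le M\epsilon n . \label{eq:start}
\end{align}
We may assume that $\eta^4\le1/(8M)$, so that $b\delta\le\eta/2$. Otherwise $\epsilon$ is bounded below, and the model with singleton blocks, zero scales and $\bS=\U$ has all the required properties.

We first approximate $\HH_\star$ by a slope matrix. We then condition on a noisy copy of the remaining part of the estimator, and identify the conditional distribution of $\Y$.

\subsection{Construction of the Blocks}

Let $\Gamma_{ij}=\Sigma_{ij}/(m_im_j)$. This is the Gram matrix of the residuals $\zeta_i=V_i-\ell_i/m_i$. The residuals are the images of the $V_i$ under an orthogonal projection in $L^2$, so $\|\zeta_i-\zeta_j\|_{L^2}\le d_{ij}$. By \eqref{eq:Sigma}, $\boldsymbol{0}\preceq\Gm\preceq M\I$, and hence
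\begin{align}
\sum_j\Gamma_{ij}^2\le M\Gamma_{ii}\le M^2 . \label{eq:row}
\end{align}
Theorem~\ref{thm:gap}, \eqref{eq:start} and \eqref{eq:row} give
\begin{align}
\sum_{i,j}\Gamma_{ij}^2d_{ij}^2\le C\sqrt\epsilon\,n . \label{eq:energy}
\end{align}

Join $i$ and $j$ by an edge when $d_{ij}\le\delta$.

\begin{lem}\label{lem:cluster}
If $\Gamma_{ii}\ge\eta^2$, then the connected component of $i$ has at most $b$ elements.
\end{lem}

\begin{IEEEproof}
If $d_{ij}\le\eta/2$, then $\Gamma_{ij}\ge\Gamma_{ii}-\sqrt{\Gamma_{ii}}\,\eta/2\ge\Gamma_{ii}/2$. By \eqref{eq:row}, there are at most $4M/\Gamma_{ii}\le b$ such indices $j$. A component with more than $b$ elements would contain a connected set of $\lfloor b\rfloor+1$ elements that includes $i$. All of them would be within distance $b\delta\le\eta/2$ of $i$, which is impossible.
\end{IEEEproof}

Take as blocks the components with at most $b$ elements, and let $J$ be their union. Make every index outside $J$ a singleton block. Write $n_i$ for the size of the block that contains $i$. Every block has at most $b$ elements and has $d$-diameter at most $b\delta$. For $i\in B$, define
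\begin{align}
w_i=\frac{m_i}{m_B},\qquad\gamma_B=\sum_{j,k\in B}w_jw_k\Gamma_{jk},\qquad h_B=m_B\gamma_B .
\end{align}
Then $h_Bm_B=\E[(U_B-\ell_B)^2]$. This is at most $vm_B/(v+m_B)$ with $v=\mathsf{Var}(U_B)$, which is the error of the best linear estimator of $U_B$ from $Y_B$ alone. Minkowski's inequality gives $\|U_B\|_{L^3}\le\kappa^{1/3}m_B$. Therefore $0\le h_B<1$, and the scales
\begin{align}
a_B=\frac{h_B}{1-h_B}\quad\text{satisfy}\quad a_B\le\frac{v}{m_B}\le\kappa^{2/3}m_B . \label{eq:scale}
\end{align}
We will often use the resulting bounds
\begin{align}
\frac1{1-h_B}=1+a_B\le C|B|,\qquad w_i\le\frac{C}{n_i}. \label{eq:sizes}
\end{align}

Let $\D$ be the slope matrix of these blocks, weights and scales. Then $D_{ij}=w_ih_B=m_i\gamma_B$ for $i,j\in B$. Thus $[\HH_\star-\D]_{ij}=m_iE_{ij}$, where the symmetric array $E_{ij}$ equals $\Gamma_{ij}-\gamma_B$ if $i$ and $j$ lie in the same block $B$, and equals $\Gamma_{ij}$ otherwise.

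\begin{lem}\label{lem:frob}
$\sum_{i,j}n_i^2n_jE_{ij}^2\le C\eta^2n$.
\end{lem}

\begin{IEEEproof}
If $i,j\notin J$, then $n_i=n_j=1$, and $\Gamma_{ii}<\eta^2$ by Lemma~\ref{lem:cluster}. By \eqref{eq:row}, these terms contribute at most $M\eta^2n$.

Let $i\in J$. If $j$ is in another block, then $d_{ij}>\delta$, so \eqref{eq:energy} applies. If $j$ is in the same block, then $|E_{ij}|\le2\sqrt M\,b\delta$, because the residuals have norm at most $\sqrt M$ and differ by at most $b\delta$ within a block. Hence
\begin{align}
\sum_{i\in J}\sum_jE_{ij}^2\le Cn\Big(\frac{\sqrt\epsilon}{\delta^2}+b^3\delta^2\Big)\le C\eta^8n .
\end{align}
The same bound holds for the terms with $j\in J$, by symmetry. Finally, $n_i^2n_j\le b^3\le C\eta^{-6}$.
\end{IEEEproof}

Lemma~\ref{lem:frob} and \eqref{eq:start} prove that $\|\HH-\D\|_F^2\le C\eta^2n$.

\subsection{Construction of the Factors}

Let $\boldsymbol{\xi}=(\xi_B)_B$ be a standard Gaussian vector independent of $(\U,\Y)$. Define
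\begin{align}
F^0_B=\ell_B-h_BY_B,\qquad F_B=F_B^0+\sigma\xi_B,\qquad S_B=\E[U_B|\F].
\end{align}
Let $\U^*$ be the gamma factor model with the above blocks, weights and scales, and with this $\bS$. Clearly $\E[U_i^*]=m_i$. Since $\E[G_B^3|\bS]=S_B(S_B+a_B)(S_B+2a_B)\le(S_B+a_B)^3$, the bound \eqref{eq:scale} gives
\begin{align}
\|U_i^*\|_{L^3}\le w_i\big(\|U_B\|_{L^3}+a_B\big)\le2\kappa^{2/3}m_i .
\end{align}
This proves \eqref{eq:moments}.

Up to an additive constant, $\F^0=\R\Y$, where $R_{Bi}=\sum_{j\in B}m_jE_{ji}$. Put $\br_i=\R\one_i/\sigma$. We have $R_{Bi}^2\le C|B|\sum_{j\in B}E_{ji}^2$, so Lemma~\ref{lem:frob} yields
\begin{align}
\sum_in_i^2\|\br_i\|^2\le C\eta n,\qquad\sum_B\sum_i|B|R_{Bi}^2\le C\eta^2n . \label{eq:R}
\end{align}

Let $p$ be a probability mass function on $\mathbb{Z}^n_+$ such that $p(\y)=0$ implies $p(\y+\one_i)=0$. Its \emph{birth rates} are defined on its support by
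\begin{align}
\beta_i(\y)=(y_i+1)\frac{p(\y+\one_i)}{p(\y)} .
\end{align}
For every bounded function $g$, a shift of the summation index gives
\begin{align}
\E_p[Y_i\,g(\Y-\one_i)]=\E_p[\beta_i(\Y)g(\Y)]. \label{eq:shift}
\end{align}
The birth rates of $P_\Y$ are the conditional means $f_i$, by Robbins' formula \cite{Robbins}; see also \cite[Lemma~1]{DFP}. Given $\F$, the mass function of $\Y$ is proportional to $P_\Y(\y)\exp(-\|\F-\F^0(\y)\|^2/(2\sigma^2))$. Its birth rates, evaluated at $\Y$, are therefore
\begin{align}
f_i\Lambda_i,\qquad\text{where }\Lambda_i=\exp\big(\br_i^T\boldsymbol{\xi}-\|\br_i\|^2/2\big). \label{eq:rates}
\end{align}
The Gaussian likelihood ratio $\Lambda_i$ is independent of $\Y$, and it satisfies
\begin{align}
\E|\Lambda_i-1|\le\|\br_i\|,\qquad\E[(\Lambda_i-1)^2]=\eu^{\|\br_i\|^2}-1 . \label{eq:Lambda}
\end{align}

The next lemma shows that $\bS$ is almost a linear function of $\Y$.

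\begin{lem}\label{lem:S}
Let $\theta_B=S_B-(1+a_B)F_B^0$. Then
\begin{align}
\sum_B\frac{\E[\theta_B^2]}{|B|}\le C\eta n,\qquad\sum_B\E|\theta_B|\le C\sqrt\eta\,n .
\end{align}
\end{lem}

\begin{IEEEproof}
By \eqref{eq:shift} with $g=1$, $\E[Y_i|\F]=\E[f_i\Lambda_i|\F]$. Also, $\E[U_i|\F]=\E[f_i|\F]$. It follows that
\begin{align}
\big\|\E[Y_i-U_i|\F]\big\|_{L^2}\le C\|\br_i\| .
\end{align}
Indeed, for $\|\br_i\|\le1$ this is a consequence of \eqref{eq:Lambda}, and for $\|\br_i\|>1$ it suffices to use $\|Y_i-U_i\|_{L^2}=\sqrt{m_i}$. Since $f_B=F_B^0+h_BY_B+e_B$,
\begin{align}
(1-h_B)S_B=\E[F_B^0|\F]+\E[e_B|\F]+h_B\E[Y_B-U_B|\F].
\end{align}
Moreover, $\|\E[F_B^0|\F]-F_B^0\|_{L^2}\le\|F_B-F_B^0\|_{L^2}=\sigma$. By \eqref{eq:sizes},
\begin{align}
\|\theta_B\|_{L^2}\le C|B|\Big(\sigma+\sum_{i\in B}\big(\|e_i\|_{L^2}+\|\br_i\|\big)\Big).
\end{align}
Squaring and summing, and using \eqref{eq:start} and \eqref{eq:R}, we obtain
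\begin{align}
\sum_B\frac{\E[\theta_B^2]}{|B|}\le C\Big(\sigma^2n+b^2\epsilon n+\sum_in_i^2\|\br_i\|^2\Big)\le C\eta n .
\end{align}
The second claim follows by the Cauchy--Schwarz inequality, since $\sum_B|B|=n$.
\end{IEEEproof}

We can now count the factors. For $i\in B$, let $X_i=w_iS_B$ and $L_i=w_i(1+a_B)F_B^0$. By \eqref{eq:sizes} and Lemma~\ref{lem:S}, $\E\|\X-\bL\|^2\le C\eta n$. The vector $\bL$ is linear in $\Y$. By \eqref{eq:sizes} and \eqref{eq:R}, its matrix has squared Frobenius norm at most $C\eta^2n$.

The covariance matrix of $\Y$ has trace at most $Cn$, so at most $C\eta n$ of its eigenvalues exceed $1/\eta$. The corresponding eigenvectors contribute to $\bL-\E\bL$ a vector in a fixed subspace of dimension at most $C\eta n$. The others contribute a vector with mean squared norm at most $\eta^{-1}\cdot C\eta^2n$. Hence $\edim(\bL)\le C\eta n$, and
\begin{align}
\edim(\X)\le2\,\edim(\bL)+2\,\E\|\X-\bL\|^2\le C\eta n .
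\end{align}

\subsection{Coupling of the Outputs}

For a deterministic non-negative vector $\bs=(s_B)_B$, let $Q_{\bs}$ be the output distribution of the model in Definition~\ref{def:model} with $\bS=\bs$. Since $\mathsf{G}(s,a)*\mathsf{G}(s',a)=\mathsf{G}(s+s',a)$,
\begin{align}
\W(Q_{\bs},Q_{\bs'})\le\|\bs-\bs'\|_1 . \label{eq:additive}
\end{align}
The following comparison is proved in Appendix~\ref{app:stein}.

\begin{lem}\label{lem:stein}
Let $p$ have finite mean and birth rates $\beta_i$. Fix blocks, weights and scales, and let $h_B=a_B/(1+a_B)$. For real numbers $c_B$, put $s_B=(1+a_B)\max(c_B,0)$. Then
\begin{align}
\W(p,Q_{\bs})\le\sum_B(1+a_B)\sum_{i\in B}\E_p\big|\beta_i(\Y)-w_i(h_BY_B+c_B)\big| .
\end{align}
\end{lem}

Apply the lemma to the distribution of $\Y$ given $\F$, with $c_B=F_B$. Write $S_B'=(1+a_B)\max(F_B,0)$. The birth rates are given by \eqref{eq:rates}, and $h_BY_B+F_B=\ell_B+\sigma\xi_B$. For $i\in B$,
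\begin{align}
\big|f_i\Lambda_i-w_i(\ell_B+\sigma\xi_B)\big|\le f_i|\Lambda_i-1|+|e_i|+|\ell_i-w_i\ell_B|+w_i\sigma|\xi_B| .
\end{align}
Linear estimation is a contraction in $L^2$, so $\|\ell_i-w_i\ell_B\|_{L^2}\le\|U_i-w_iU_B\|_{L^2}\le m_ib\delta$. Using \eqref{eq:start}, \eqref{eq:sizes}, \eqref{eq:R} and \eqref{eq:Lambda}, we get
\begin{align}
\E\big[\W(P_{\Y|\F},Q_{\bS'})\big]&\le C\sum_in_i\Big(\|\br_i\|+\|e_i\|_{L^2}+b\delta+\frac{\sigma}{n_i}\Big)\notag\\
&\le Cn\big(\sqrt\eta+b\sqrt\epsilon+b^2\delta+\sigma\big)\le C\sqrt\eta\,n .
\end{align}
Since $S_B\ge0$, we have $|S_B-S_B'|\le|\theta_B|+(1+a_B)\sigma|\xi_B|$. Lemma~\ref{lem:S} and \eqref{eq:additive} then give $\E[\W(Q_{\bS'},Q_{\bS})]\le C\sqrt\eta\,n$. Averaging over $\F$ and using the convexity of $\W$, we conclude that $\W(\Poi(\U),\Poi(\U^*))\le C\sqrt\eta\,n$. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:converse}}
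\label{sec:converse}

In this section $C$ depends only on $M$ and $t$, and $b=\rho^{-1/8}$. The difficulty is that, in high dimensions, a few altered counts may change the conditional mean in every coordinate. We show that the altered counts carry too little information to do so when the posterior has independent blocks.

\subsection{Reduction to the Outputs}

Couple $\Y$ and $\Y^*=\Poi(\U^*)$ so that $\E\|\Y-\Y^*\|_1\le\rho n$, and realize $(\bS,\U^*)$ on the same space. Retain each count independently with probability $t$, using the same coin for the $k$-th count of $Y_i$ and the $k$-th count of $Y_i^*$. Let $\Z$ and $\Z^*$ be the retained counts, and put
\begin{align}
\tilde\Z=\frac{\Y-\Z}{1-t},\qquad\tilde\Z^*=\frac{\Y^*-\Z^*}{1-t}.
\end{align}
By Poisson splitting, $\Z$ is distributed as $\Poi(t\U)$, and $\E[\tilde\Z|\Z]$ is the conditional mean estimator of $\U$ at exposure $t$. It therefore suffices to approximate $\E[\tilde\Z|\Z]$ by a linear function of $\Z$. Writing $x^2=|x|^{1/2}|x|^{3/2}$ and using the third moments,
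\begin{align}
\E\|\Z-\Z^*\|_1\le\rho n,\qquad\E\|\Z-\Z^*\|^2+\E\|\tilde\Z-\tilde\Z^*\|^2\le C\sqrt\rho\,n . \label{eq:close}
\end{align}

Call a block \emph{small} if $|B|\le b$, and \emph{large} otherwise. Let $\mathcal{F}$ be the $\sigma$-field generated by $\Z^*$, $\bS$ and the $G_B$ of the large blocks. Let $\mathcal{G}$ be generated by $\mathcal{F}$ and $\Z-\Z^*$. By conjugacy, $\boldsymbol{\Phi}^*=\E[\tilde\Z^*|\mathcal{F}]$ has the following entries for $i\in B$, where $k_B=ta_B/(1+ta_B)$:
\begin{align}
\Phi_i^*=\begin{cases}k_Bw_iZ_B^*/t+(1-k_B)X_i,&B\text{ small},\\ w_iG_B,&B\text{ large}.\end{cases}
\end{align}

\subsection{The Information in the Altered Counts}

An integer variable with mean absolute value $x$ has entropy at most $(1+x)\log(1+x)-x\log x+x\log2$. This function is concave and increasing, and it is at most $C\sqrt x$ on $[0,1]$. Hence $\Z-\Z^*$ has entropy at most $C\sqrt\rho\,n$.

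Given $\mathcal{F}$, the coordinates of $\tilde\Z^*$ split into independent groups of size at most $b$. The groups are the small blocks and the individual coordinates of the large blocks. Mutual information is superadditive over independent variables, so
\begin{align}
\sum_iI_i\le Cb\sqrt\rho\,n,\qquad\text{where } I_i=I(\tilde Z_i^*;\Z-\Z^*\,|\,\mathcal{F}).
\end{align}
Write $\tilde Z_i^*=\min(\tilde Z_i^*,b)+\max(\tilde Z_i^*-b,0)$. Pinsker's inequality for the first part and the third moment bound for the second give
\begin{align}
\E\big[(\E[\tilde Z_i^*|\mathcal{G}]-\Phi_i^*)^2\big]\le b^2I_i+C/b .
\end{align}
Summing over $i$ and using \eqref{eq:close},
\begin{align}
\E\|\E[\tilde\Z|\mathcal{G}]-\boldsymbol{\Phi}^*\|^2\le Cn\big(b^3\sqrt\rho+1/b\big)\le C\rho^{1/8}n . \label{eq:info}
\end{align}

\subsection{Linear Recovery of the Factors}

Let $J$ be the union of the small blocks, and let $\X|_J$ denote the restriction of $\X$ to these coordinates. Restriction does not increase the effective dimension. Choose a projection $\PP$ that attains $\edim(\X|_J)\le\rho n$, and set
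\begin{align}
\hat\X=\E[\X|_J]+\PP\big(\Z|_J/t-\E[\X|_J]\big).
\end{align}
The vector $(\Z^*/t-\X)|_J$ is centered. Its covariance matrix is block diagonal with bounded entries, and so has operator norm at most $Cb$. Together with \eqref{eq:close}, this gives
\begin{align}
\E\|\hat\X-\X|_J\|^2\le Cn(\rho+b\rho+\sqrt\rho).
\end{align}
Define a linear function $\boldsymbol{\Phi}$ of $\Z$ by
\begin{align}
\Phi_i=\begin{cases}k_Bw_iZ_B/t+(1-k_B)\hat X_i,&B\text{ small},\\ w_iZ_B/t,&B\text{ large}.\end{cases}
\end{align}
Since $\U^*\in\mathcal{C}_M$, we have $w_i\le M^2/|B|$. Hence the map $\boldsymbol{z}\mapsto(w_iz_B)_i$ has operator norm at most $M$. There are at most $n/b$ large blocks, and each of them satisfies
\begin{align}
\sum_{i\in B}w_i^2\,\E[(Z_B^*/t-G_B)^2]\le\frac{M^2}{|B|}\cdot\frac{\E[G_B]}{t}\le C .
\end{align}
Therefore $\E\|\boldsymbol{\Phi}-\boldsymbol{\Phi}^*\|^2\le Cn(b\rho+\sqrt\rho+1/b)\le C\rho^{1/8}n$. Finally, $\Z$ is $\mathcal{G}$-measurable, so Jensen's inequality and \eqref{eq:info} give
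\begin{align}
\Delta_t(\U)\le\E\|\E[\tilde\Z|\Z]-\boldsymbol{\Phi}\|^2\le\E\|\E[\tilde\Z|\mathcal{G}]-\boldsymbol{\Phi}\|^2\le C\rho^{1/8}n .
\end{align}
\hfill$\blacksquare$

\section{Concluding Remarks}
\label{sec:remarks}

We close with the role of the exposure, the exact form of the characterization for stationary fields, and a comparison with Gaussian noise.

\subsection{On the Exposure Threshold}
\label{sec:threshold}

For a non-degenerate prior in fixed dimension, linearity at one exposure implies linearity at all exposures, since the prior must be a product gamma distribution. In high dimensions, Corollary~\ref{cor:iff} shows that the exposures at which linear estimation is asymptotically optimal form a possibly empty interval starting at zero. This interval can end anywhere.

\begin{proposition}\label{prop:codes}
For every $\tau>0$ there is a sequence $\U_n\in\mathcal{C}_7$ such that
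\begin{align}
\lim_{n\to\infty}\frac{\Delta_t(\U_n)}{n}=\begin{cases}0,&t<\tau,\\ 1/(1+t),&t>\tau.\end{cases}
\end{align}
\end{proposition}

\begin{IEEEproof}
Let $I(t)$ be the mutual information between a standard exponential variable $U$ and $\Poi(tU)$. It is finite, and it is strictly increasing by the derivative formula in \cite{GSV}. Draw $\lceil\eu^{nI(\tau)}\rceil$ codewords with independent standard exponential entries, and let $\U_n$ be uniform on this codebook. The following statements hold in probability over the codebook.
\begin{itemize}
\item We have $\U_n\in\mathcal{C}_7$, and all means and covariances are within $n^{-2}$ of those of an i.i.d.\ exponential vector $\U_n^*$. This follows from Chebyshev's inequality and a union bound.
\item For each $t<\tau$, the total variation distance between $\Poi(t\U_n)$ and $\Poi(t\U_n^*)$ tends to zero. This is the soft covering theorem for random codes of rate above $I(t)$ \cite{HV}.
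\item For each $t>\tau$, the codeword can be decoded from $\Poi(t\U_n)$ with vanishing error probability. This is Shannon's theorem for random codes of rate below $I(t)$.
\end{itemize}
By a diagonal argument, fix codebooks for which these statements hold at all rational $t\ne\tau$. Thinning extends them to all $t\ne\tau$.

For $t<\tau$, the second statement and the moment bounds give $\W(\Poi(t\U_n),\Poi(t\U_n^*))=o(n)$. By Theorem~\ref{thm:converse}, the gap is $o(n)$ at every exposure below $t$, and hence at every exposure below $\tau$.

For $t>\tau$, a sample from the posterior has the same distribution as $\U_n$ and equals $\U_n$ with probability tending to one. By the third moment bound, the minimum mean squared error is $o(n)$. By the first statement, the error of the best linear estimator is $n/(1+t)+o(n)$.
\end{IEEEproof}

By part 3) of Corollary~\ref{cor:iff}, these priors are not within distance $o(n)$ of any few-factor sequence. Taking $\tau>1$ shows that Theorem~\ref{thm:inverse} cannot hold with $\W(\U,\U^*)$ in place of the distance between the outputs. If instead $\tau$ increases to $1$ sufficiently slowly with $n$, we obtain a sequence that is asymptotically optimal at every $t<1$ but not at $t=1$. By part 2) of Corollary~\ref{cor:iff}, Theorem~\ref{thm:converse} cannot be extended to $t=1$.

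\subsection{Stationary Fields and the Wiener Filter}

Let $\U=(U_k)_{k\in\mathbb{Z}^d}$ be a non-negative, strictly stationary field with mean $m>0$ and finite third moment. Let $g$ be the density of the absolutely continuous part of its spectral measure, with respect to normalized Lebesgue measure on the torus. The Wiener filter $\ell_j$ is the projection of $U_j$ onto the closed linear span of the constants and all the $Y_k$. Its error covariances $\Sigma_{k0}$ are the Fourier coefficients of $mg/(m+g)$.

\begin{theorem}\label{thm:wiener}
For such a field,
\begin{align}
\E\big[(\E[U_0|\Y]-\ell_0)^2\big]\ge\frac{\big(\sum_{k\ne0}\Sigma_{k0}^2d_{k0}^2\big)^2}{4\sum_{k\ne0}\Sigma_{k0}^2q_{k0}}, \label{eq:wiener}
\end{align}
and the right side is positive unless $g$ is constant almost everywhere. Moreover, $\E[U_0|\Y]=\ell_0$ almost surely if and only if there are a constant $a\ge0$ and a non-negative, square integrable stationary field $\bS$ with singular (possibly zero) spectral measure such that, given $\bS$, the $U_k\sim\mathsf{G}(S_k,a)$ are independent.
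\end{theorem}

\begin{IEEEproof}
See Appendix~\ref{app:wiener}.
\end{IEEEproof}

A singular spectrum is the stationary counterpart of having $o(n)$ factors. If the spectral measure of $\U$ is absolutely continuous, then $\bS$ must be constant. Within that class, the Wiener filter is optimal only for i.i.d.\ gamma fields and for constants.

\subsection{Comparison to the Gaussian Noise Case}

In additive Gaussian noise, every covariance matrix is compatible with a zero gap, because a Gaussian prior with that covariance has a linear conditional mean. Correlation alone therefore forces no gap. The difference can be traced to the symmetry of the posterior covariance. In white Gaussian noise this symmetry only requires a linear conditional mean to have a symmetric matrix. In Poisson noise it requires $H_{ij}f_j(\y)=H_{ji}f_i(\y)$ for all $\y$ in the support (see \cite[Lemma~2]{DFP}), so two coordinates can be mixed only if their estimates are proportional. Identity \eqref{eq:orth} is an averaged form of this constraint that can be summed over all pairs without losing a factor of $n$.

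\appendices

\section{Proof of Lemma~\ref{lem:stein}}
\label{app:stein}

Consider the Markov process on $\mathbb{Z}_+^n$ in which coordinate $i\in B$ decreases by one at rate $y_i$ and increases by one at rate
\begin{align}
\alpha_i(\y)=w_i\max(h_By_B+c_B,0).
\end{align}
The rates grow at most linearly, so the process does not explode. Let $\mathcal{L}$ be its generator and $(P_u)_{u\ge0}$ its semigroup.

By Robbins' formula and conjugacy, the birth rates of $Q_{\bs}$ on a block with $c_B>0$ are $w_i(s_B+a_By_B)/(1+a_B)=\alpha_i(\y)$. On a block with $c_B\le0$, the distribution $Q_{\bs}$ is concentrated at zero, which is absorbing. Thus $Q_{\bs}$ satisfies detailed balance and is invariant.

The rates $\alpha_i$ are non-decreasing in $\y$. Two copies started at $\y$ and $\y+\one_i$, with $i\in B$, can therefore be coupled so that they stay ordered and agree outside $B$. When they differ by $k$ counts, the difference decreases at rate $k$ and increases at rate at most $h_Bk$. Hence, if $\varphi$ is $1$-Lipschitz for $\|\cdot\|_1$, then
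\begin{align}
|\nabla_iP_u\varphi(\y)|\le\eu^{-(1-h_B)u},\qquad\text{where }\nabla_ig(\y)=g(\y+\one_i)-g(\y). \label{eq:contract}
\end{align}
Since $p$ and $Q_{\bs}$ have finite means, it follows that $\E_p[P_u\varphi]\to\E_{Q_{\bs}}[\varphi]$ as $u\to\infty$. The backward equation and \eqref{eq:shift} now give
\begin{align}
\E_{Q_{\bs}}[\varphi]-\E_p[\varphi]=\int_0^\infty\E_p[\mathcal{L}P_u\varphi]\,{\rm d}u=\int_0^\infty\sum_i\E_p\big[(\alpha_i-\beta_i)\nabla_iP_u\varphi\big]\,{\rm d}u .
\end{align}
Fubini's theorem applies by \eqref{eq:contract} and the linear growth of the rates. Since $\beta_i\ge0$, we have $|\alpha_i-\beta_i|\le|w_i(h_By_B+c_B)-\beta_i|$. The integral of the bound in \eqref{eq:contract} is $1+a_B$. Taking the supremum over $\varphi$ and using Kantorovich--Rubinstein duality proves the lemma. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:wiener}}
\label{app:wiener}

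\emph{The bound.} A finite linear combination $\sum_ix_iY_i+c$ is the orthogonal sum of a function of $\U$ and of $\sum_ix_iN_i$, and the latter has variance $m\sum_ix_i^2$. Passing to the limit in $L^2$ gives $\ell_j=\E[\ell_j|\U]+\sum_ix_{ji}N_i$, with square summable coefficients. Since $N_i$ is orthogonal to $U_j$, and $Y_i$ is orthogonal to $\ell_j-U_j$,
\begin{align}
mx_{ji}=\E[(\ell_j-U_j)(Y_i-U_i)]=\E[(U_j-\ell_j)U_i]=\Sigma_{ij}.
\end{align}
So \eqref{eq:ellN} remains valid. The argument of Section~\ref{sec:gap} now applies with both indices restricted to a finite cube $\Omega$, while $f_j$ and $\ell_j$ use all the counts. Dividing by $|\Omega|$ and letting the cube grow gives \eqref{eq:wiener} by dominated convergence.

Suppose that the right side of \eqref{eq:wiener} vanishes, so that $\Sigma_{k0}d_{k0}=0$ for all $k\ne0$. If $d_{k0}=0$ for some $k\ne0$, the spectral measure is carried by the null set $\{\omega:k\cdot\omega\in2\pi\mathbb{Z}\}$, and $g=0$. Otherwise all the non-constant Fourier coefficients of $mg/(m+g)$ vanish. In both cases $g$ is constant.

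\emph{Necessity.} Suppose that $\E[U_0|\Y]=\ell_0$. Then $g=am$ for some $a\ge0$. Put $h=a/(1+a)$. The Wiener transfer function equals $1$ on a Lebesgue null set carrying the singular spectrum, and equals $h$ elsewhere. Therefore
\begin{align}
\E[U_j|\Y]=hY_j+(1-h)S_j, \label{eq:stationary}
\end{align}
where $\bS$ is $m$ plus the singular spectral component of $\Y$.

Approximate $S_j$ in $L^2$ by finite linear combinations of the counts. Their transfer functions tend to zero in $L^2$ of Lebesgue measure, so their coefficients tend to zero in $\ell^2$. It follows that $S_j$ is a function of $\U$. It also follows that, for every finite set $\Omega$, the variable $S_j$ is a function of the counts outside $\Omega$.

Condition on the counts outside $\Omega$. The channel on $\Omega$ is still a Poisson channel, and \eqref{eq:stationary} gives the birth rates of its output. The zero output has positive conditional probability, so $S_j\ge0$. Lemma~\ref{lem:stein}, with singleton blocks and $c_j=(1-h)S_j$, shows that the conditional output distribution is $Q_{\bS|_\Omega}$. This is then also the distribution of $\Y|_\Omega$ given $\bS$. A Poisson mixture determines its mixing distribution, because its generating function determines the Laplace transform of that distribution. Hence, given $\bS$, the $U_k\sim\mathsf{G}(S_k,a)$ are independent.

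\emph{Sufficiency.} For such a field, $\Y-\bS$ is white and is uncorrelated with $\bS$. Since $\bS$ has a singular spectrum, $\bS-m$ is the singular spectral component of $\Y$. Thus each $S_j$ lies in the closed linear span of the constants and the counts. By conjugacy,
\begin{align}
\E[U_0|\Y]=\E[U_0|\Y,\bS]=\frac{aY_0+S_0}{1+a}.
\end{align}
This variable lies in the same span, and so it equals $\ell_0$. \hfill$\blacksquare$

\begin{thebibliography}{99}

\bibitem{DFP} A.~Dytso, M.~Fau\ss, and H.~V. Poor, ``The vector Poisson channel: On the linearity of the conditional mean estimator,'' arXiv:2003.08967, 2020.

\bibitem{Johnson} N.~L. Johnson, ``Uniqueness of a result in the theory of accident proneness,'' \emph{Biometrika}, vol.~44, 1957.

\bibitem{DY} P.~Diaconis and D.~Ylvisaker, ``Conjugate priors for exponential families,'' \emph{Ann. Statist.}, vol.~7, no.~2, pp.~269--281, 1979.

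\bibitem{Chou} J.-P. Chou, ``Characterization of conjugate priors for discrete exponential families,'' \emph{Statist. Sinica}, vol.~11, pp.~409--418, 2001.

\bibitem{BF} L.~D. Brown and R.~H. Farrell, ``All admissible linear estimators of a multivariate Poisson mean,'' \emph{Ann. Statist.}, vol.~13, no.~1, 1985.

\bibitem{DP} A.~Dytso and H.~V. Poor, ``Estimation in Poisson noise: Properties of the conditional mean estimator,'' arXiv:1911.03744, 2019.

\bibitem{AVR} E.~Akyol, K.~Viswanatha, and K.~Rose, ``On conditions for linearity of optimal estimation,'' arXiv:1104.1217, 2011.

\bibitem{BDLP} L.~P. Barnes, A.~Dytso, J.~Liu, and H.~V. Poor, ``Multivariate priors and the linearity of optimal Bayesian estimators under Gaussian noise,'' arXiv:2401.16701, 2024.

\bibitem{BDP} L.~P. Barnes, A.~Dytso, and H.~V. Poor, ``Linearity-inducing priors for Poisson parameter estimation under $L^1$ loss,'' arXiv:2505.21102, 2025.

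\bibitem{BD} L.~Barnes and A.~Dytso, ``Functional uniqueness and stability of Gaussian priors in optimal $L^1$ estimation,'' arXiv:2511.16864, 2025.

\bibitem{Eldan18} R.~Eldan, ``Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations,'' \emph{Geom. Funct. Anal.}, vol.~28, 2018.

\bibitem{Austin} T.~Austin, ``The structure of low-complexity Gibbs measures on product spaces,'' \emph{Ann. Probab.}, vol.~47, 2019.

\bibitem{BM} A.~Basak and S.~Mukherjee, ``Universality of the mean-field for the Potts model,'' \emph{Probab. Theory Related Fields}, vol.~168, 2017.

\bibitem{Eldan20} R.~Eldan, ``Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation,'' \emph{Probab. Theory Related Fields}, vol.~176, 2020.

\bibitem{EM} A.~El Alaoui and A.~Montanari, ``An information-theoretic view of stochastic localization,'' \emph{IEEE Trans. Inf. Theory}, vol.~68, 2022.

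\bibitem{Barbour} A.~D. Barbour, ``Stein's method and Poisson process convergence,'' \emph{J. Appl. Probab.}, vol.~25A, 1988.

\bibitem{BP} T.~C. Brown and M.~J. Phillips, ``Negative binomial approximation with Stein's method,'' \emph{Methodol. Comput. Appl. Probab.}, vol.~1, 1999.

\bibitem{RR} G.~Reinert and N.~Ross, ``Approximating stationary distributions of fast mixing Glauber dynamics, with applications to exponential random graphs,'' \emph{Ann. Appl. Probab.}, vol.~29, 2019.

\bibitem{BN} G.~Bresler and D.~Nagaraj, ``Stein's method for stationary distributions of Markov chains and application to Ising models,'' \emph{Ann. Appl. Probab.}, vol.~29, 2019.

\bibitem{HV} T.~S. Han and S.~Verd\'u, ``Approximation theory of output statistics,'' \emph{IEEE Trans. Inf. Theory}, vol.~39, no.~3, 1993.

\bibitem{PSS} M.~Peleg, A.~Sanderovich, and S.~Shamai, ``On extrinsic information of good binary codes operating over Gaussian channels,'' \emph{Eur. Trans. Telecommun.}, vol.~18, 2007.

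\bibitem{Robbins} H.~Robbins, ``An empirical Bayes approach to statistics,'' in \emph{Proc. Third Berkeley Symp. Math. Statist. Probab.}, vol.~1, 1956.

\bibitem{GSV} D.~Guo, S.~Shamai, and S.~Verd\'u, ``Mutual information and conditional mean estimation in Poisson channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, no.~5, 2008.

\end{thebibliography}
\end{document}
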